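# CONVERGENCE TIME OF THE NORMALIZED LMS ALGORITHM WITH GAUSSIAN INPUTS: A QUADRATIC BOUND IN THE EIGENVALUE SPREAD, SHARP FOR LONG FILTERS OF EVEN LENGTH

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized LMS algorithm on a tapped delay line of fixed length $N$ is studied for zero-mean stationary ergodic Gaussian inputs of arbitrary spectrum. Let $\mu\in(0,1]$ be the gain, and let $\lambda$ be the least eigenvalue of the regressor covariance divided by its trace. The almost sure exponential rate is shown to be at least an $N$-dependent constant times $\mu\lambda^2/(\lambda+\mu^2)$. For every even $N\ge38$ and small $\lambda$, Gaussian ARMA inputs attain this order. For these lengths the worst time constant is of order $\lambda^{-2}$ at fixed gain, and of order $\lambda^{-3/2}$ at the best gain in $(0,1]$. At fixed gain, the customary bound of order $\lambda^{-1}$ holds for all such Gaussian inputs exactly when $N\le3$.

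## I. Introduction

The speed of a gradient adaptive filter is commonly estimated from the eigenvalues of its input covariance. This estimate is derived for independent regressors or for very small gain, whereas the filter is usually run on a delay line at moderate gain. We ask what the eigenvalues guarantee in that situation when the input is Gaussian.

Let $\{x_k\}$ be a real stationary input, let $N\ge2$, and put $X_k=(x_k,\dots,x_{k-N+1})'$ and $u_k=X_k/|X_k|$. When the normalized LMS algorithm [2] identifies a moving average of length $N$ from exact data, its parameter error obeys

$$v_{k+1}=(I-\mu u_ku_k')v_k,\qquad 0<\mu<2. \tag{1}$$

Write $v_n=\Phi_nv_0$. The convergence rate for the least favourable initial error is

$$\gamma=\lim_{n\to\infty}Y_n,\qquad Y_n=-n^{-1}\ln\|\Phi_n\|. \tag{2}$$

By the subadditive ergodic theorem [3], the limit exists almost surely. For ergodic inputs it is the constant $\lim EY_n=\sup EY_n$. We call $1/\gamma$ the time constant. Conditioning is measured by

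$$\lambda=\lambda_{\min}(R)/\operatorname{tr}R,\qquad R=EX_kX_k', \tag{3}$$

so that $1/\lambda$ is within a factor $N$ of the eigenvalue spread. The classical analysis of Widrow et al. [4] suggests a time constant of order $1/(\mu\lambda)$. Slock [5] discusses the effect of normalization.

Bitmead and Anderson [1, eq. (17)] dispensed with independence by proving, for every input sequence,

$$\|\Phi_n\|^2\le1-\frac{\mu(2-\mu)}{(1+n\mu)^2}\,\lambda_{\min}\Big(\sum_{k=0}^{n-1}u_ku_k'\Big). \tag{4}$$

Let $m_n$ be the expectation of the minimum eigenvalue in (4). For ergodic inputs it follows that

$$\gamma\ \ge\ \Gamma:=\sup_n\frac{\mu(2-\mu)\,m_n}{2n(1+n\mu)^2}. \tag{5}$$

They observed that their bound rises and then falls as the gain increases, and they closed by asking for a rule linking performance to the gain and the input spectrum. For Gaussian inputs the spectrum determines the rate, so the question has a definite meaning. One would also like to know whether the fall at larger gain is real for such inputs.

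The closest earlier results concern deterministic signals. Sondhi and Mitra [6] and Bitmead, Anderson and Ng [7] studied the rate under persistent excitation. Chitour, Mason and Prandi [8] proved that the continuous-time counterpart of (4) has the right order, using a periodic vector signal obtained from an optimal control problem. Here the regressors must come from one scalar Gaussian process. Only its spectrum can be chosen, and its amplitudes and phases inevitably fluctuate.

For random inputs, Guo, Ljung and Wang [9] established LMS stability at sufficiently small gain under weak dependence conditions. Small-ball methods [10,11] bound empirical covariances from below without mixing, in terms of the excitation supplied by fresh noise within a block. We borrow the small-ball idea but apply it to a periodogram. This gives an excitation time depending only on $N$ and $\lambda$. We are not aware of an earlier determination of the worst Gaussian rate.

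Section II states the results, Section III draws consequences for the choice of gain, and Section IV lists what remains open. The proofs are in the Appendix.

## II. Main Results

Call an input *admissible* if it is zero-mean, stationary, ergodic and Gaussian, with $\lambda>0$.

**Theorem 1.** There is an absolute constant $c>0$ such that, for every $N\ge2$, every admissible input and every $\mu\in(0,2)$,

$$\gamma\ \ge\ \Gamma\ \ge\ \frac{c}{N^2\ln N}\cdot\frac{\mu(2-\mu)\lambda^2}{\lambda+N^4\mu^2}. \tag{6}$$

*Proof:* See Appendix (i).

The principal result is that the dependence on $\lambda$ and on $\mu\le1$ in (6) cannot be improved.

**Theorem 2.** Let $N\ge38$ be even. There is a constant $C_N$ with the following property. For every sufficiently small $\lambda_0>0$ and every $\mu_0\in(0,1]$, there is an admissible input with strictly positive rational spectral density such that $\lambda_0\le\lambda\le2\lambda_0$ and

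$$\gamma(\mu)\le C_N\,\frac{\mu\lambda^2}{\lambda+\mu^2}\qquad\text{for all }\mu\in[\mu_0,1]. \tag{7}$$

*Proof:* See Appendix (iv).

Some restriction on the length is necessary. The next theorem locates the length at which the classical rule first fails.

**Theorem 3.** Fix $\mu\in(0,1]$. The infimum of $\gamma/\lambda$ over admissible inputs is positive for $N=2,3$ and is zero for every $N\ge4$.

*Proof:* See Appendix (v).

The input in Theorem 2 is explicit. With $N=2M$, its covariance is

$$Ex_kx_{k+j}=(1-\sigma^4)^{|j|}\cos(j\delta)\,\mathbf 1_{\{M\mid j\}}+\sigma^2\mathbf 1_{\{j=0\}}, \tag{8}$$

where $\delta$ is of order $\sqrt{\lambda_0}$ and $\sigma$ is sufficiently small. Its spectrum is a comb in which each tooth is split into two narrow peaks.

The idea of the construction is as follows. Over a short interval, two close spectral lines resemble one sinusoid with slowly varying amplitude and frequency. At large gain the error filter keeps a zero on this sinusoid, and so loses very little energy. Deep fades of the envelope disturb this behaviour, and in a single Gaussian pair they are fairly common. With many pairs, however, the error can survive in whichever pair has the shallowest fades.

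In an ergodic input the best pair changes from time to time. The next lemma shows that these changes cost nothing in the limit.

**Lemma 1.** Let $x^0$ be a zero-mean stationary Gaussian process of unit variance whose paths have period $p$. Let $x^\sigma$ be the zero-mean Gaussian process with covariance $(1-\sigma^4)^{|j|}Ex^0_0x^0_j+\sigma^2\mathbf 1_{\{j=0\}}$. If $\sigma\downarrow0$ and $\mu\to\mu^*$ within $(0,1]$, then

$$\limsup\gamma(\mu,x^\sigma)\le E\,\gamma(\mu^*,x^0).$$

*Proof:* See Appendix (iii).

Each $x^\sigma$ has a strictly positive rational spectral density and is therefore admissible. The process $x^0$ is not ergodic, and its rate is a random variable.

## III. Implications for Performance

In this section $N\ge38$ is even and fixed, $\lambda_0$ is small, and $\asymp$ denotes equality up to factors depending only on $N$.

**Corollary 1.** With infima taken over admissible inputs having $\lambda\ge\lambda_0$,

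$$\inf\gamma(\mu)\asymp\min\{\mu\lambda_0,\ \lambda_0^2/\mu\}\quad(0<\mu\le1),\qquad\quad \inf\ \sup_{0<\mu\le1}\gamma(\mu)\asymp\lambda_0^{3/2}.$$

*Proof:* The first relation combines (6) and (7). For the lower bound in the second, put $\mu=\sqrt{\lambda_0}$ in (6). For the upper bound, use Theorem 2 with $\mu_0=\lambda_0^{3/2}$. Smaller gains are covered by $\gamma\le-\ln(1-\mu)\le2\mu$. ∎

**(a) Range of the eigenvalue rule.** A rate of order $\mu\lambda$ is guaranteed while $\mu$ is at most of order $\sqrt\lambda$. Beyond that point the order of the worst rate falls in proportion to $1/\mu$.

**(b) Choice of gain.** The choice $\mu=\sqrt\lambda$ needs no other knowledge of the spectrum and guarantees a time constant $O(\lambda^{-3/2})$. On the worst inputs, no gain in $(0,1]$ does better in order, even if it is chosen with full knowledge of the spectrum.

**(c) Accuracy of the Bitmead–Anderson bound.** On the inputs of Theorem 2, $\gamma\asymp\Gamma$ throughout $[\mu_0,1]$. Moreover, the proof of Theorem 1 gives $m_n/n\ge c_N\lambda$ for a window $n\asymp\lambda^{-1/2}$. Comparison with (7) at $\mu=1$ shows that no window of smaller order has this property for all admissible inputs. It also shows that the square on $1+n\mu$ in (5) cannot be replaced by a smaller power.

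## IV. Conclusion

For Gaussian inputs the bound of [1] yields a rule involving only the gain, the length and the conditioning of the covariance. For even lengths of at least 38 and gains up to one, this rule has the exact worst-case order.

The number 38 comes from moment estimates that we have not optimized. For $4\le N\le37$ and for larger odd $N$, we have shown that the classical rule fails but have not found the exact order. The sharp dependence on $N$ and the behaviour for $1<\mu<2$ also remain open. Finally, the proof does not say how narrow the peaks in (8) must be.

## V. Appendix: Proofs

Unless otherwise stated, $c$, $C$ and the constants in $O(\cdot)$ depend only on $N$. Matrix inequalities are in the semidefinite order, and $\rho$ denotes spectral radius.

### (i) Proof of Theorem 1

All constants in this part are absolute. Scale the input so that $\operatorname{tr}R=1$. For a large constant $C_0$, put

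$$L=\lceil C_0N^2\lambda^{-1/2}\rceil,\qquad n=3L,\qquad w_k=\max\{0,\min(k,2L-k)\}.$$

Then $\sum w_k^2\ge2L^3/3$. Let $Z_k$ be the regressor formed from the tapered sequence $w_kx_k$. It vanishes outside $0\le k<n$, and $|Z_k-w_kX_k|\le N|X_k|$. With sums over this range, set $G=\sum Z_kZ_k'$ and $S=\sum|X_k|^2$.

If $v'Rv=1$, then $|v|^2\le1/\lambda$, and so

$$\Big|(v'Gv)^{1/2}-\Big(\sum w_k^2(v'X_k)^2\Big)^{1/2}\Big|\le N(S/\lambda)^{1/2}. \tag{9}$$

We have $ES=n$ and $N(n/\lambda)^{1/2}\le\sqrt3L^{3/2}/(C_0N)$. Taking mean square norms in (9) gives $EG\ge L^3R/2$ when $C_0$ is large.

By Parseval's identity,

$$G=\int_{-\pi}^{\pi}\psi\psi^*\,\mathcal I\,\frac{d\omega}{2\pi},\qquad \psi=(e^{-il\omega})_{l=0}^{N-1},\qquad \mathcal I=\Big|\sum w_kx_ke^{-ik\omega}\Big|^2.$$

Either the real or the imaginary part of the last sum is Gaussian with variance at least $E\mathcal I/2$. Hence $P(\mathcal I<\eta E\mathcal I)\le\sqrt{2\eta}$ at each frequency. Take $\eta=1/(128N^2)$ and define

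$$H=\int_{\{\mathcal I<\eta E\mathcal I\}}\psi\psi^*\,E\mathcal I\,\frac{d\omega}{2\pi}.$$

Then $G\ge\eta(EG-H)$ and $E\operatorname{tr}[(EG)^{-1}H]\le N\sqrt{2\eta}=1/8$. With probability at least $3/4$, therefore, $H\le EG/2$ and $G\ge\eta L^3R/4$. Also $S\le8n$ with probability at least $7/8$. On both events, (9) and $w_k\le L$ give, for large $C_0$,

$$\sum X_kX_k'\ge\eta LR/16.$$

It remains to normalize. Jensen's inequality gives $E\exp(|X_k|^2/4)\le\sqrt2$, and $E(X_k'R^{-1}X_k)^2\le3N^2$. By Cauchy–Schwarz, a threshold $K=C_1\ln N$ with $C_1$ large ensures that

$$E\sum X_k'R^{-1}X_k\,\mathbf 1_{\{|X_k|^2>K\}}\le\eta L/256.$$

So, with probability at least $7/8$, the terms with $|X_k|^2>K$ contribute at most $\eta LR/32$ to $\sum X_kX_k'$. Discarding them, we obtain with probability at least $1/2$

$$\sum u_ku_k'\ge\eta LR/(32K).$$

Thus $m_n/n\ge c\lambda/(N^2\ln N)$. Since $(1+n\mu)^2\le C(\lambda+N^4\mu^2)/\lambda$, (6) follows from (5). ∎

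### (ii) Two Preliminary Estimates

From now on $0<\mu\le1$. We allow complex initial errors with $|v_0|=1$, which does not change $\|\Phi_n\|$. Put $\varepsilon_k=|u_k'v_k|$ and $\bar\varepsilon_k=\varepsilon_k+\dots+\varepsilon_{k+N-1}$. From (1),

$$|v_k|^2-|v_{k+1}|^2=\mu(2-\mu)\varepsilon_k^2,\qquad |v_{k+1}-v_k|=\mu\varepsilon_k.$$

Consequently

$$\sum_k\varepsilon_k^2\le\frac1\mu,\qquad \sum_{k<T}\bar\varepsilon_k\le N\sqrt{T/\mu},\qquad |u_{k+l}'v_k|\le\bar\varepsilon_k\quad(0\le l<N). \tag{10}$$

**Lemma 2.** Consider a fixed input of period $p$ with nonzero regressors.

(a) If $T^*\ge Np$ and $\|\Phi_T\|\ge1/2$ for all multiples $T\le T^*$ of $p$, then $\gamma\le C/T^*$.

(b) If $\xi$ is a real unit vector and $\ell=p^{-1}\sum_{k<p}(\xi'u_k)^2\le1/(4Np)$, then $\gamma\le C\mu\ell$.

(c) Let $\xi_k$ be unit vectors in a fixed subspace $\mathcal H\subset\mathbb C^N$, with $|\xi_{k+1}-\xi_k|\le\eta$ and $|u_k'\xi_k|\le\eta$. Start from $v_0=\xi_0$. Let $r_k$ be the length of the projection of $v_k$ on $\mathcal H\cap\xi_k^\perp$. Then

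$$1-\|\Phi_T\|^2\le\sum_{k<T}(2\eta r_k+\eta^2+4\eta\varepsilon_k). \tag{11}$$

*Proof.* (a) Let $j=\lfloor T^*/(Np)\rfloor$ and $A=\Phi_p^j$. Since $\|A\|\le1$, the Cayley–Hamilton theorem gives $1/2\le\|A^N\|\le(1+\rho(A))^N-1$. Hence $\rho(A)\ge c$, and $\gamma=-(jp)^{-1}\ln\rho(A)\le C/T^*$.

(b) Start from $v_0=\xi$. For multiples $T$ of $p$, (10) gives

$$|1-\xi'v_T|\le\mu\sum_{k<T}|\xi'u_k|\varepsilon_k\le\sqrt{\mu T\ell}.$$

If $\ell=0$ then $\gamma=0$. Otherwise apply (a) with $T^*=1/(4\mu\ell)$.

(c) Let $P_k=\xi_k\xi_k^*$. The matrix $P_{k+1}-P_k$ vanishes on $\mathcal H^\perp$, has norm at most $\eta$, and satisfies $\xi_k^*(P_{k+1}-P_k)\xi_k\ge-\eta^2$. Therefore

$$|P_{k+1}v_k|^2\ge|P_kv_k|^2-2\eta r_k-\eta^2.$$

Since $|P_{k+1}u_k|\le2\eta$, replacing $v_k$ by $v_{k+1}$ lowers the left side by at most $4\eta\varepsilon_k$. Sum over $k$. ∎

At $\mu=1$ there is no deterministic upper bound on $\gamma$, so rare events need care. We use the inequality of Carbery and Wright [12, Theorem 8]. If $f$ is a polynomial of degree at most $D$ in jointly Gaussian variables, and is not almost surely zero, then

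$$P\big(|f|^{1/D}\le s\,E|f|^{1/D}\big)\le Cs\qquad(s>0), \tag{12}$$

where $C$ is absolute.

**Lemma 3.** Let the input be zero-mean, stationary and Gaussian, with positive variance. If $P(Y_T\le a)\ge1/2$, then $P(Y_T>a+t)\le Ce^{-t/4}$ for $t>0$. If $P(\gamma<1)>1/2$, then for every event $\Omega$ of positive probability,

$$E[\gamma\mathbf 1_\Omega]\le C\,P(\Omega)\ln(2/P(\Omega)). \tag{13}$$

*Proof.* Take unit variance and put $g=(\prod_{k<T}|X_k|)^{1/T}$. Then $Eg\le C$ and $E|\ln g|\le C$. The squared Frobenius norm $f$ of $g^{2T}\Phi_T$ is a polynomial of degree at most $4T$ in the samples, and

$$ge^{-Y_T/2}\le f^{1/(4T)}\le Nge^{-Y_T/2}.$$

Since $P(g\ge c)\ge3/4$ for a suitable $c$, the hypothesis implies $Ef^{1/(4T)}\ge ce^{-a/2}$.

If $Y_T>a+t$, then either $g>e^{t/4}$ or $f^{1/(4T)}\le Ne^{-a/2-t/4}$. Markov's inequality and (12) bound the two probabilities by $Ce^{-t/4}$.

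For the last assertion, take $a=1$ and let $T\to\infty$. This gives the same tail bound for $\gamma$, and integration yields (13). ∎

### (iii) Proof of Lemma 1

We first show that a bounded stretch of input can connect any two error directions. Put $L=N(N-1)+4$ and $L_1=L+N-1$. Let $J$ be the transition matrix of (1) for the regressors $X_1,\dots,X_{L_1}$. It depends on the free samples $x_1,\dots,x_L$ and on the boundary vectors

$$\beta_-=(x_0,\dots,x_{2-N})',\qquad\beta_+=(x_{L_1},\dots,x_{L+1})'.$$

**Lemma 4.** If $\phi,\chi\in\mathbb R^N$ and $\beta_-,\beta_+$ are all nonzero, then

$$f(x_1,\dots,x_L)=\phi'J\chi\,\prod_{k=1}^{L_1}|X_k|^2$$

is a nonzero polynomial.

*Proof.* Write $Q[y]=I-\mu yy'/|y|^2$ and $\nu=1-\mu$, and let $e_1,\dots,e_N$ be the standard basis.

*End samples.* Split $\chi=(\chi_1,\chi_2)$ with $\chi_1$ scalar. The last $N-1$ entries of $|X_1|^2Q[X_1]\chi$ are

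$$(x_1^2+|\beta_-|^2)\chi_2-\mu(x_1\chi_1+\beta_-'\chi_2)\beta_-.$$

This is a nonzero polynomial in $x_1$. Fix $x_1$ so that $\hat\chi=Q[X_1]\chi\notin\mathbb Re_1$. In the same way, fix $x_L$ so that $\hat\phi=Q[X_{L_1}]\phi\notin\mathbb Re_N$.

*Middle samples.* Divide $x_2,\dots,x_{L-1}$ into groups, each beginning with a nonzero sample. Let the scale of every group tend to infinity, each much faster than its predecessor. In the limit, a group $y=(y_1,\dots,y_j)$ with $j\le N$ supplies the regressor directions

$$(y_1,0,\dots,0)',\ \dots,\ (y_j,\dots,y_1,0,\dots,0)'.$$

Let $W(y)$ be their transition matrix. Call $W(y)Q[e_1]^{N-j}$ a *letter*. It is realized by $N-j$ one-sample groups followed by $y$, and so uses $N$ samples.

Take $(1,1)$ as the final group. On its way through the delay line it supplies the directions $e_1,\ e_1+e_2,\ \dots,\ e_{N-1}+e_N,\ e_N$. Call their transition matrix $W_*$. It now suffices to find a product $U$ of exactly $N-1$ letters with $\hat\phi'W_*U\hat\chi\ne0$.

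We have $W_*'\hat\phi\ne0$. For $\mu<1$ this follows from invertibility. For $\mu=1$ it holds because $Q[e_N]\hat\phi\neq0$ and consecutive directions in the list are not orthogonal.

*The algebra of letters.* Consider the algebra generated by $I$ and the letters.

- The group $(1,0,\dots,0)$ of length $j$ gives a diagonal letter whose first $j$ entries differ from one and whose other entries equal one. These letters separate the coordinates, so the algebra contains all diagonal matrices.
- The group $(1,\dots,1)$ of length $j\ge2$ gives a letter with $(i,j)$ entry $-\mu/j$ for every $i<j$.
- The group $(1,\dots,1,2-j)$ of length $j\ge3$ gives a letter with $(j,j-1)$ entry $-\mu/((j-2)^2+j-1)$.

The algebra therefore contains $e_ie_j'$ for all $i$ and all $j\ge2$, and so it maps $\hat\chi$ onto $\mathbb R^N$. The span of the vectors $U\hat\chi$, over products $U$ of at most $s$ letters, grows strictly with $s$ until it equals $\mathbb R^N$. Hence some product of at most $N-1$ letters has $\hat\phi'W_*U\hat\chi\ne0$.

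If $\mu<1$, pad this product with the letter $\nu I$. If $\mu=1$, pad it on the left with the letter $Q[e_1]$, using $W_*Q[e_1]=W_*$. ∎

**Joining long blocks.** In the rest of this part, constants may also depend on $x^0$ and $\mu^*$. We claim that for the input $x^\sigma$, with $\sigma\le1/2$ and $\mu\in[\mu^*/2,1]$,

$$\gamma\le EY_T+CT^{-1}\ln(1/\sigma)\qquad\text{for every }T\ge1. \tag{14}$$

Write $x^\sigma=y+\sigma w$, where $w$ is standard white Gaussian noise independent of $y$. Factor a transition matrix of length $n+L_1+T$ as $\Phi^+J\Phi^-$, where $\Phi^-$ has length $n$ and $\Phi^+$ has length $T$. Condition on $y$ and on all noise samples except $w_1,\dots,w_L$. This fixes $\Phi^\pm$ and $\beta_\pm$. Choosing leading unit singular vectors $\phi$ and $\chi$, we have

$$\|\Phi^+J\Phi^-\|\ge\|\Phi^+\|\,\|\Phi^-\|\,|\phi'J\chi|.$$

Let $\|f\|$ be the Euclidean norm of the coefficients of the polynomial in Lemma 4. The Łojasiewicz inequality [13, §2.6] states that, for continuous semialgebraic functions $g,h$ on a compact semialgebraic set, if $h$ vanishes wherever $g$ does, then $|g|\ge c|h|^s$ for some $c,s>0$. By Lemma 4 it gives

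$$\|f\|\ge c(|\beta_-||\beta_+|)^s$$

uniformly over unit $\phi,\chi$, over $\mu\in[\mu^*/2,1]$ and over $|\beta_\pm|\le1$.

Each coefficient of $f$ is a homogeneous polynomial in $(\beta_-,\beta_+)$. The bound therefore extends to all boundary vectors if $\beta_\pm$ on its right side are divided by $1+|\beta_-|+|\beta_+|$. Every sample is Gaussian with variance in $[1,2]$, so $E\ln\|f\|\ge-C$.

The polynomial $f$ has degree at most $D=2L_1$. Let $g(w)=f(y+\sigma w)$, with $y$ and $w$ now restricted to the $L$ free positions. Inverting the substitution gives

$$\|f\|\le C\big((1+|y|)/\sigma\big)^D\|g\|.$$

By compactness, $E_w|g|^{1/D}\ge c\|g\|^{1/D}$, and then (12) gives $E_w\ln|g|\ge\ln\|g\|-C$. Since also $E\ln\prod|X_k|^2\le C$, we conclude that

$$E\ln|\phi'J\chi|\ge-C\ln(1/\sigma).$$

Thus $a_n=-E\ln\|\Phi_n\|$ satisfies $a_{n+L_1+T}\le a_n+a_T+C\ln(1/\sigma)$. Iteration from $a_0=0$ proves (14).

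**Passage to the limit.** Take $T=p\lceil1/\sigma\rceil$, so that the last term in (14) tends to zero.

The process $x^0$ is a finite trigonometric sum with independent Gaussian coefficients. Realize $y$ by replacing these coefficients with independent stationary first-order autoregressions, with pole $1-\sigma^4$, that agree with them at time zero. The increments have standard deviation $O(\sigma^2)$. Hence

$$E\max_{-N<k<T}|x_k^\sigma-x_k^0|=O(T\sigma^2+\sigma\sqrt T)\to0.$$

Starting from any sequence of pairs $(\sigma,\mu)$, pass to a subsequence along which this maximum tends to zero almost surely. The regressors of $x^0$ are almost surely nonzero. All $T/p$ one-period transition matrices then converge uniformly to the one-period matrix $A$ of $(\mu^*,x^0)$.

Suppose $\rho(A)>0$. Split $\mathbb R^N$ into the invariant subspace belonging to eigenvalues of modulus $\rho(A)$ and its invariant complement. In suitable norms, $|Av^+|\ge r_+|v^+|$ on the first and $|Av^-|\le r_-|v^-|$ on the second, where $r_-<r_+$ and $r_+$ is as close to $\rho(A)$ as desired. Every matrix sufficiently near $A$ preserves the cone $|v^-|\le|v^+|$, and within it multiplies $|v^+|$ by at least $r_+-o(1)$. It follows that

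$$\limsup Y_T\le-p^{-1}\ln\rho(A)=\gamma(\mu^*,x^0)\quad\text{almost surely}.$$

This is trivially true when $\rho(A)=0$.

We may assume $E\gamma(\mu^*,x^0)<\infty$. Then, for some fixed $a$, eventually $P(Y_T\le a)\ge1/2$. By Lemma 3 the variables $Y_T$ are uniformly integrable. Fatou's lemma and (14) complete the proof. ∎

### (iv) Proof of Theorem 2

**The periodic input.** Let $N=2M$, let $p$ be a large multiple of $M$, and put

$$\delta=2\pi/p,\qquad\theta=M\delta,\qquad\tau=\tan(\theta/2).$$

Let $b_0,\dots,b_{M-1}$ have independent standard normal real and imaginary parts, and extend them with period $M$. Define

$$\zeta_k=b_ke^{i\delta k},\qquad x_k^0=\operatorname{Re}(e^{i\theta/2}\zeta_k).$$

This process has period $p$ and covariance (8) with $\sigma=0$. Thus $\lambda(x^0)=\sin^2(\theta/2)/M\asymp\delta^2$. We shall prove

$$E\gamma(\mu,x^0)\le C\min\{\mu\delta^2,\ \delta^4/\mu\}\qquad(0<\mu\le1). \tag{15}$$

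Take normalized sums and differences of taps $M$ apart, which is an orthogonal change of coordinates. Since (1) is insensitive to scale, we may assume that $\sum_{l<M}|b_l|^2=1$ and

$$X_k=(S_k,\tau D_k),\qquad S_k=(\operatorname{Re}\zeta_{k-l})_{l=0}^{M-1},\qquad D_k=(\operatorname{Re}(i\zeta_{k-l}))_{l=0}^{M-1}.$$

In particular $|X_k|\le1$.

For each $M$th root of unity $z$, define

$$f_z=M^{-1/2}(z^l)_{l=0}^{M-1},\qquad B_z=M^{-1/2}\sum_{l<M}z^{-l}b_l,\qquad A_z(t)=\tfrac12\big(B_ze^{it}+\overline{B_{\bar z}}\,e^{-it}\big).$$

With a prime denoting transpose without conjugation, direct substitution gives

$$f_z'S_k=z^kA_z(\delta k)+O(\delta),\qquad f_z'D_k=z^k\dot A_z(\delta k)+O(\delta). \tag{16}$$

The envelope $A_z$ traces an ellipse with semi-axes $\frac12\big||B_z|\pm|B_{\bar z}|\big|$. Put

$$d=\max_z\min_t|A_z(t)|,\qquad q=\min_z\max_t|A_z(t)|.$$

Both numbers are at most one, and

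$$P(d<s)\le Cs^9,\qquad P(q<s)\le Cs^2. \tag{17}$$

To see this, note that before normalization the $B_z$ are independent circular Gaussians. There are $\lfloor(M-1)/2\rfloor\ge9$ disjoint nonreal conjugate pairs. In each pair the two moduli differ by less than $2s$ with probability $O(s)$. Also, each $|B_z|$ is less than $2s$ with probability $O(s^2)$. The norm of $b$ is independent of its direction, so conditioning on $|b|\le1$ transfers both bounds to the normalized variables.

**A first bound.** Let $\mathcal G=\{d\ge C_2\sqrt\delta\}$, with $C_2$ large, and fix an input in $\mathcal G$. By (16), $|X_k|\ge d/2$. Any real unit vector $\xi$ supported in the second block has $|\xi'u_k|\le C\delta/d$. Lemma 2(b) applies and gives

$$\gamma\le C\mu\delta^2/d^2\le C\delta. \tag{18}$$

**Estimates along a trajectory.** For any solution with $|v_0|=1$, write

$$v_k=\Big(\sum_za_{z,k}f_z,\ \sum_zc_{z,k}f_z\Big),\qquad\alpha_k=\max_z|a_{z,k}|.$$

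For $0\le l<M$ and $t=\delta k$, (16) gives

$$X_{k+l}'v_k=\sum_zz^{k+l}\big(A_z(t)a_{z,k}+\tau\dot A_z(t)c_{z,k}\big)+O(\delta\alpha_k+\delta^2).$$

By (10), the left side has modulus at most $\bar\varepsilon_k$. Inverting the Fourier transform in $l$ shows that, for every $z$,

$$|A_z(t)a_{z,k}+\tau\dot A_z(t)c_{z,k}|\le C(\bar\varepsilon_k+\delta\alpha_k+\delta^2). \tag{19}$$

In particular $|A_z(\delta k)a_{z,k}|\le C(\bar\varepsilon_k+\delta)$.

Let $K$ be a set of $p$ consecutive times. Since $|A_z(t)|\ge q|\cos(t-t_z)|$ for some $t_z$, we have $|A_z(\delta k)|\ge q/2$ for at least half the times in $K$. Furthermore, $a_{z,k}$ varies over $K$ by at most $\sum_K\bar\varepsilon_k$. Averaging over those times gives

$$\max_K\alpha_k\le\sum_K\bar\varepsilon_k+\frac Cq\Big(\frac1p\sum_K\bar\varepsilon_k+\delta\Big).$$

If $q\ge\delta$, it follows that $\max_K\alpha_k\le C(\sum_K\bar\varepsilon_k+\delta/q)$. If $q<\delta$, the same bound holds because $\alpha_k\le1$. Summing over periods, we obtain for every multiple $T$ of $p$

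$$\delta\sum_{k<T}\alpha_k\le C\Big(\sum_{k<T}\bar\varepsilon_k+\delta^2T/q\Big). \tag{20}$$

**The surviving direction.** Choose $z$ attaining the maximum that defines $d$, and put $h=\dot A_z/A_z$. Then $|h|\le1/d$ and $|\dot h|=|1+h^2|\le2/d^2$. Let

$$\mathcal H=\{(af_z,cf_z):a,c\in\mathbb C\},\qquad \xi_k=\frac{(-\tau h(\delta k)f_z,\ f_z)}{\sqrt{1+\tau^2|h(\delta k)|^2}}.$$

We have $|\xi_{k+1}-\xi_k|\le C\delta^2/d^2$. The leading terms of (16) cancel in $X_k'\xi_k$, leaving $|X_k'\xi_k|\le C\delta^2/d$. Lemma 2(c) therefore applies with $\eta=C\delta^2/d^2$. By (19),

$$r_k\le|a_{z,k}+\tau h(\delta k)c_{z,k}|\le Cd^{-1}(\bar\varepsilon_k+\delta\alpha_k+\delta^2).$$

Insert this in (11), and use (10) and (20). For multiples $T$ of $p$ the result is

$$1-\|\Phi_T\|^2\le C\Big[\frac{\delta^2}{d^3}\sqrt{\frac T\mu}+\delta^4T\Big(\frac1{d^3q}+\frac1{d^4}\Big)\Big]\le C\big(\sqrt{\Theta T}+\Theta T\big),$$

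where

$$\Theta=\delta^4\Big(\frac1{\mu d^6}+\frac1{d^3q}\Big).$$

Take $T^*=c/\Theta$ with $c$ small. If $T^*\ge Np$, Lemma 2(a) gives $\gamma\le C\Theta$. Otherwise $\Theta\ge c\delta$, and (18) gives the same conclusion. Thus

$$\gamma\le C\min\{\mu\delta^2d^{-2},\ \Theta\}\qquad\text{on }\mathcal G. \tag{21}$$

**Averaging.** By (17), $Ed^{-8}$ and $Eq^{-8/5}$ are finite. Since $d^{-3}q^{-1}\le d^{-8}+q^{-8/5}$, (21) shows that $E[\gamma\mathbf 1_{\mathcal G}]$ satisfies the bound in (15).

The complement of $\mathcal G$ has probability $O(\delta^{9/2})$. Its contribution to $E\gamma$ is $O(\mu\delta^4)$. For $\mu\le1/2$ this follows from $\gamma\le2\mu$. For $\mu>1/2$ it follows from (13), whose hypothesis holds by (18). This proves (15).

**The ergodic input.** Given a small $\lambda_0$, choose $p$ so that $\lambda_0<\lambda(x^0)<2\lambda_0$. The same inequalities hold for $x^\sigma$ when $\sigma$ is small.

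For all sufficiently small $\sigma$, the rate $\gamma(\mu,x^\sigma)$ is at most twice the right side of (15) throughout $[\mu_0,1]$. Otherwise there would be violating pairs with $\sigma\to0$ and $\mu$ convergent in $[\mu_0,1]$, contrary to Lemma 1. Since $\lambda\asymp\delta^2$, this is (7). ∎

### (v) Proof of Theorem 3

**Two or three taps.** We show that $m_N\ge c\lambda^{(N-1)/2}$. By (5), this gives $\gamma\ge c\mu\lambda$ for $N\le3$.

Take unit variance. Let $\nu_k$ be the error in the best linear prediction of $x_k$ from its $N-1$ predecessors, and let $s^2$ be its variance. Then $s^2\ge\lambda_{\min}(R)\ge\lambda$. The prediction error polynomial has its zeros in the unit disc, so its coefficients are bounded in terms of $N$.

Put $\beta=(x_{-1},\dots,x_{1-N})'$. This vector is independent of $\nu_0$, and its covariance lies between $\lambda I$ and $NI$. For $0<\eta\le1$, the event

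$$|\beta|\le\eta\sqrt\lambda,\qquad s\le|\nu_0|\le2s$$

therefore has probability at least $c(\eta\sqrt\lambda)^{N-1}$. On this event the whitened version of $(\beta,\nu_0)$ has norm at most 3. Hence each $\nu_k$ has conditional mean at most $3s$ in modulus, and conditional variance at most $s^2$. With conditional probability at least $1/2$, it follows that $|x_k|\le Cs$ for $0\le k<N$, where $C$ does not depend on $\eta$.

For small $\eta$ we also have $|x_0|\ge s/2$. The matrix $[X_0\ \cdots\ X_{N-1}]$ is then within $N\eta s$ of a triangular matrix with diagonal entries $x_0$ and all entries $O(s)$. Fix $\eta$ sufficiently small. The least singular value is then at least $cs$, while every column has length at most $Cs$. This proves the bound on $m_N$.

**Four or more taps.** We place a weak line beside a strong one. The mechanism is related to the notch behaviour of LMS described by Glover [14].

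Fix a set $\mathcal Z$ of $N-1$ distinct roots of unity that is closed under conjugation and contains $\pm i$. Let $p\to\infty$ through common multiples of their orders, and put $\delta=2\pi/p$. Define

$$x_k^0=\sum_{z\in\mathcal Z}B_zz^k+2\delta^4\operatorname{Re}(B_*i^ke^{i\delta k}).$$

The coefficients are standard circular Gaussians, or standard real Gaussians when $z$ is real. They are independent apart from the relations $B_{\bar z}=\overline{B_z}$.

For a real vector $v$, put $V(z)=\sum_{l=0}^{N-1}v_lz^{-l}$. Then

$$v'Rv\ge c\delta^{10}\Big(\sum_{z\in\mathcal Z}|V(z)|^2+\Big|\frac{V(ie^{i\delta})-V(i)}\delta\Big|^2\Big).$$

The bracket converges to a positive definite form, because a nonzero $V$ cannot have $N$ zeros counted with multiplicity. Hence $\lambda(x^0)\ge c\delta^{10}$. By Lemma 1, applied after rescaling, it suffices to prove $E\gamma=o(\delta^{10})$.

Let $\xi$ be the real unit vector, with positive first entry, whose polynomial vanishes on $\mathcal Z$. Then $|\xi'X_k|\le C\delta^5|B_*|$. Given $B_*$, the vector $X_k$ is Gaussian with a fixed covariance of rank $N-1\ge3$. Thus $E[\,|X_k|^{-5/2}\mid B_*]\le C$, and the quantity $\ell$ of Lemma 2(b) satisfies

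$$E(\ell/\delta^{10})^{5/4}\le C.$$

The event $\ell>1/(4Np)$ therefore has probability $O(\delta^{45/4})$. Off this event $\gamma\le C\ell$, so $\gamma/\delta^{10}$ is uniformly integrable there. By (13), the event itself contributes $o(\delta^{10})$ to $E\gamma$. It remains to show that $\gamma/\delta^{10}\to0$ for fixed nonzero coefficients. Constants may now depend on those coefficients.

Put $A_k=B_i+\delta^4B_*e^{i\delta k}$ and $z_k=iA_{k+1}/A_k$. The second differences of $\ln A_k$ are $O(\delta^6)$. Hence

$$z_{k+1}-z_k=O(\delta^6),\qquad i^lA_{k+l}=A_kz_k^l+O(\delta^6)\quad(|l|\le N).$$

Define $\xi_k$ in the same way as $\xi$, but with the zeros $\pm i$ moved to $z_k$ and $\bar z_k$. Then $\xi_k\to\xi$ uniformly in $k$, and

$$|\xi_{k+1}-\xi_k|=O(\delta^6),\qquad X_{k+l}'\xi_k=O(\delta^6)\quad(0\le l<N).$$

Without the weak line, Vandermonde's determinant shows that $c\le|X_k|\le C$ and that $\sum_{l<N}|X_{k+l}'v|^2\ge c|v|^2$ for $v\perp\xi$, uniformly in $k$. For small $\delta$ these bounds persist with the weak line present and with $\xi_k$ in place of $\xi$.

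Lemma 2(c) thus applies with $\mathcal H=\mathbb C^N$ and $\eta=C\delta^6$, and (10) gives $r_k\le C(\bar\varepsilon_k+\delta^6)$. Consequently

$$1-\|\Phi_T\|^2\le C\big(\delta^6\sqrt{T/\mu}+\delta^{12}T\big).$$

Lemma 2(a) now yields $\gamma\le C\delta^{12}/\mu=o(\delta^{10})$. ∎
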